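# Faces and Exactness of Theta Nuclear p-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Röhrich and Zhou proved that theta body relaxations preserve the extreme points of the nuclear $p$-norm ball for $p\in\{1,2,\infty\}$. We show that all edges are preserved as well, and that the first theta norm equals the nuclear norm on every real tensor of rank two. For $p=\infty$, faces of dimension $j$ are preserved from level $2^j-1$ on, and the hierarchy is exact at level $n-1$, where $n$ is the second largest dimension. The level $n-1$ is optimal: for $n\times\cdots\times n$ tensors of large order, the gap at level $n-2$ is exponential in the order.

## Introduction

In low-rank tensor recovery, an unknown $x\in X=\mathbb R^{n_1\times\cdots\times n_d}$ has to be found from a few linear measurements. Here $d\ge2$ and $n_1\ge\cdots\ge n_d\ge2$. A natural objective is the nuclear $p$-norm $\|\cdot\|_{p,*}$. Its unit ball $B_p$ is the convex hull of the rank-1 tensors of unit $\ell_p$-norm. Since the nuclear norm is NP-hard to compute [1], Rauhut and Stojanac [2] replaced $B_2$ by the theta bodies of [3]. These give norms $\|\cdot\|_{p,k}\le\|\cdot\|_{p,*}$, $k\ge1$, with unit balls $\mathrm{TH}_k(I_p)$, which can be computed by semidefinite programming.

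Röhrich and Zhou [4] studied how much of the geometry of $B_p$ survives this relaxation. For $p\in\{1,2,\infty\}$ they proved that every extreme point of $B_p$ remains extreme [4, Theorem 2]. They also showed that the relaxation is exact at level 1 for $p=1$, and at level $n_1$ for $p=\infty$. Fourier and Zhou [5] then proved that $I_2$ is real radical. For $d\geq 3$, related semidefinite programs are known to compute the nuclear norm of tensors with orthogonal [6] or random [7] components.

Our first result extends [4, Theorem 2] to faces of positive dimension. It makes no assumption on the components, the size or the order.

**Theorem 1.** *Let $p\in\{1,2,\infty\}$ and $k\ge1$. Every edge of $B_p$ is a face of $\mathrm{TH}_k(I_p)$, and $\|z\|_{p,k}=\|z\|_{p,*}$ for every linear combination $z$ of two extreme points of $B_p$. If $p=\infty$ and $k\ge2^j-1$, the same holds for faces of dimension $j$ and for linear combinations of $j+1$ extreme points.*

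For $p=1$ there is nothing to prove. For $p=2$ we determine the norm and the edges explicitly in Section 2. For unit rank-1 tensors $x,y$ put
$$D(x,y)=\min\sum_{i=1}^d\angle(x_i,y_i),$$
where the minimum is over all factorizations $x=\bigotimes x_i$, $y=\bigotimes y_i$ into unit vectors.

**Theorem 2.** *Let $x,y$ be unit rank-1 tensors and $\delta=\max\{0,\pi-D(x,-y)\}$. For all $\lambda,\mu\ge0$ and $k\ge1$,*
$$\|\lambda x+\mu y\|_{2,k}=\|\lambda x+\mu y\|_{2,*}=\sqrt{\lambda^2+\mu^2+2\lambda\mu\cos\delta}.\tag{1}$$
*If $x\ne\pm y$, the following are equivalent.*

1. *The segment $[x,y]$ is a face of $B_2$.*
2. *$D(x,-y)\ge\pi$, and $x_i\ne\pm y_i$ for at least three modes $i$.*
3. *The segment $[x,y]$ is a face of $\mathrm{TH}_k(I_2)$ for every $k\ge1$.*

For matrices, (1) follows from [2] and [8, Lemma 6.3]. For symmetric $2\times\cdots\times2$ tensors of odd order, the threshold $D(x,-y)=\pi$ agrees with Vinzant's threshold for the edges of the Barvinok–Novik orbitope [9].

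For $p=\infty$, let $\theta$ be the least $k\geq 1$ with $\mathrm{TH}_k(I_\infty)=B_\infty$. This is the first level that preserves all faces. In Sections 3 and 4 we prove the following.

**Theorem 3.** *For every tensor size, $n_2/4\le\theta\le n_2-1$. For $n\times\cdots\times n$ tensors of order $d\ge250\,n^34^n$, we have $\theta=n-1$.*

Thus the largest dimension, which gives the bound in [4], can be replaced by the second largest, and the new bound is attained for every value of $n_2$. In contrast, the cut polytope on $n$ vertices is reached at level $\lceil n/2\rceil$ [10, 11]. The equality in Theorem 3 comes from an estimate of the gap $\gamma_k=\max_{z\ne0}\|z\|_{\infty,*}/\|z\|_{\infty,k}$.

**Theorem 4.** *Consider $n\times\cdots\times n$ tensors of order $d$, and put $\tau_k=2^{1-n}\sum_{j>k}\binom{n-1}{j}$.*

1. *If $1\le k\le n-2$ and $d\ge140\,n^3/\tau_k^2$, then*
$$\gamma_k\ge\frac{\tau_k}{70\sqrt{n^3d}}\exp\Big(\frac{\tau_kd}{160\,n^3}\Big).$$
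2. *If $k\geq1$ and $2d\tau_{k-1}<1$, then $\gamma_k\le(1-2d\tau_{k-1})^{-1}$.*

We do not decide whether Theorem 1 extends to rank three for $p=2$, or whether the level $2^j-1$ is optimal. For fixed $d$, Theorem 3 determines $\theta$ only up to a factor of four.

## 1 Preliminaries

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. The entries of a tensor are indexed by $a\in[n_1]\times\cdots\times[n_d]$. The entrywise minimum and maximum of two indices are $a\wedge b$ and $a\vee b$.

A convex subset $F$ of a convex set $C$ is a *face* if $z\in F$ and $z\pm v\in C$ imply $z\pm v\in F$. An *edge* is a face of dimension one. A face $F$ of $C$ is also a face of every convex set between $F$ and $C$.

### 1.2 Theta Bodies

Let $I_0\subset\mathbb R[X]$ be generated by the binomials $x_ax_b-x_{a\wedge b}x_{a\vee b}$. As in [4], let
$$I_2=I_0+\Big\langle\sum_ax_a^2-1\Big\rangle,\qquad I_\infty=I_0+\langle x_a^2-1\text{ for all }a\rangle.$$
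Their real zeros are, respectively, the unit rank-1 tensors and the *sign tensors* $\bigotimes u_i$ with $u_i\in\{\pm1\}^{n_i}$. These are the extreme points of $B_2$ and $B_\infty$. The ideal $I_1$ is the vanishing ideal of the vertices of the cross-polytope $B_1$.

Let $V_k\subset\mathbb R[X]/I_p$ consist of the classes of polynomials of degree at most $k$. A linear functional $L$ on $V_{2k}$ is *$k$-positive* if $L(1)=1$ and $L(f^2)\ge0$ for all $f\in V_k$. Then
$$\mathrm{TH}_k(I_p)=\{(L(x_a))_a:\ L\text{ is }k\text{-positive}\}.$$
These sets are compact, convex and centrally symmetric [4, Section 3.3]. They decrease with $k$ and contain $B_p$.

## 2 Geometry of Theta Bodies for p = 2

By the Schur complement, $z\in\mathrm{TH}_1(I_2)$ if and only if there is a symmetric matrix $M$ with
$$M\succeq zz^T,\qquad \operatorname{tr}M=1,\qquad M_{a,b}=M_{a\wedge b,a\vee b}.$$
We call $M$ a *moment matrix of $z$*. For $x=\bigotimes u_i$, the product $x_ax_b$ is a monomial in the entries of the $u_i$. The last condition says that $M_{a,b}$ depends only on this monomial. It is therefore equivalent to
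$$\operatorname{tr}(QM)=0\quad\text{whenever }x^TQx=0\text{ for all rank-1 tensors }x.\tag{2.1}$$
If a linear map $A$ between tensor spaces sends rank-1 tensors to tensors of rank at most one, then $AMA^T$ satisfies (2.1) too.

**Lemma 2.1.** *Let $\|z\|_{2,1}=1$ and $z\in U=U_1\otimes\cdots\otimes U_d$ for subspaces $U_i\subset\mathbb R^{n_i}$. Then every moment matrix $M$ of $z$ has range in $U$.*

*Proof.* Let $P$ be the orthogonal projection onto $U$, and let $t=\operatorname{tr}(PMP)\in(0,1]$. Then $PMP/t$ is a moment matrix of $z/\sqrt t$, which forces $t=1$. Since $M\succeq0$, this gives $M=PMP$. ∎

### 2.1 Orthogonal Multiplications

An *orthogonal multiplication* is a linear map $\Phi$ from $X$ to a Euclidean space such that $|\Phi x|=|x|$ for all rank-1 tensors $x$. The notion goes back to Hurwitz; see [12] for its use in the study of tensor norms. By (2.1), $\operatorname{tr}(\Phi M\Phi^T)=1$ for every moment matrix $M$. Hence
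$$|\Phi z|\le\|z\|_{2,1}\qquad\text{for all }z\in X.\tag{2.2}$$

Two factorizations of a tensor into unit vectors differ by an even number of sign changes. This has two consequences. First, $D(x,y)+D(x,-y)\ge\pi$, because factorizations of $y$ and of $-y$ have opposite factors in some mode. Second, if $x=x'\otimes x_d$ and $y=y'\otimes y_d$ with unit factors, and $\alpha=\angle(x_d,y_d)$, then
$$D(x,y)=\min\{D(x',y')+\alpha,\ D(x',-y')+\pi-\alpha\}.\tag{2.3}$$

**Lemma 2.2.** *Let $x,y$ be unit rank-1 tensors of order $d\ge1$, and let $\beta\in[0,\pi]$ satisfy*
$$\pi-D(x,-y)\le\beta\le D(x,y).$$
*Then $\angle(\Phi x,\Phi y)=\beta$ for some orthogonal multiplication $\Phi$. If $0<\beta<\pi$ and both inequalities are strict, $\Phi$ can be chosen injective.*

*Proof.* If $\Phi_0,\Phi_1$ are orthogonal multiplications, so is $\sqrt t\,\Phi_0\oplus\sqrt{1-t}\,\Phi_1$ for $t\in[0,1]$. This operation averages the values $\langle\Phi x,\Phi y\rangle$, so the attainable angles form an interval. Taking $\Phi_0=\mathrm{id}$ and $t>0$ small shows that each interior point of the interval is attained by an injective map.

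It remains to attain $\min\{\pi,D(x,y)\}$, since the other endpoint follows on replacing $y$ by $-y$. We use induction on $d$. For $d=1$ take the identity.

For $d>1$ use the notation of (2.3), and put
$$D_+=\min\{\pi,D(x',y')\},\qquad D_-=\min\{\pi,D(x',-y')\}.$$
For any $\beta'$ in the nonempty interval $[\pi-D_-,D_+]$, induction gives an orthogonal multiplication $\Phi'$, with values in a space $H$, such that $\angle(\Phi'x',\Phi'y')=\beta'$. Enlarging the spaces if necessary, choose planes $W\subset H$ and $W'\subset\mathbb R^{n_d}$ and identify them isometrically with $\mathbb C$ so that
$$\Phi'x'=1,\quad\Phi'y'=e^{\mathrm i\beta'}\ \text{ in }W,\qquad x_d=1,\quad y_d=e^{\mathrm i\alpha}\ \text{ in }W'.$$

Let $\Psi$ be the orthogonal direct sum of complex multiplication $W\otimes W'\to\mathbb C$ and the identity on $(W\otimes W')^\perp$. The component of $u\otimes v$ in $W\otimes W'$ has rank at most one, so $\Psi$ is an orthogonal multiplication on $H\otimes\mathbb R^{n_d}$. Thus $\Psi\circ(\Phi'\otimes\mathrm{id})$ attains the angle $\min\{\beta'+\alpha,\,2\pi-\beta'-\alpha\}$. The maximum of this expression over $\beta'$ is
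$$\min\{\pi,\ D_++\alpha,\ D_-+\pi-\alpha\},$$
which equals $\min\{\pi,D(x,y)\}$ by (2.3). ∎

### 2.2 Tensors of Rank Two

*Proof of (1).* Lemma 2.2 with $\beta=\delta$, together with (2.2), gives
$$|\lambda+\mu e^{\mathrm i\delta}|\le\|\lambda x+\mu y\|_{2,1}\le\|\lambda x+\mu y\|_{2,k}\le\|\lambda x+\mu y\|_{2,*}.$$

For the reverse inequality we use a multilinear form of the Bernstein–Szegő inequality. Let $T$ be a linear functional with $|T|\le1$ on $B_2$. When all factors but the $i$-th are fixed unit vectors, $T$ is the inner product with a vector of length at most one. That vector is the projection of a unit vector $w\in\mathbb R^{n_i+1}$. So $\arccos T=\angle(w,\cdot)$ is 1-Lipschitz on the unit sphere of mode $i$. Changing one factor at a time gives
$$\arccos T(-y)-\arccos T(x)\le D(x,-y).$$

It follows that $\arccos T(x)+\arccos T(y)\ge\delta$. Choose $\varphi\in[0,\delta]$ with $\varphi\le\arccos T(x)$ and $\delta-\varphi\le\arccos T(y)$. Then
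$$T(\lambda x+\mu y)\le\lambda\cos\varphi+\mu\cos(\delta-\varphi)\le|\lambda+\mu e^{\mathrm i\delta}|.$$
The supremum of the left side over $T$ is the nuclear norm. ∎

### 2.3 Edges

**Proposition 2.3.** *Assume condition 2 of Theorem 2. Then every moment matrix $M$ of $z=(x+y)/2$ has range in $E=\operatorname{span}(x,y)$.*

*Proof.* By (1), $\|z\|_{2,1}=1$. Lemma 2.1 allows us to replace each mode by $\operatorname{span}(x_i,y_i)$. We then delete the one-dimensional modes, which does not decrease $D(x,-y)$. So we may assume that $X=(\mathbb R^2)^{\otimes d}$, that $d\ge3$, and that $x_i,y_i$ is a basis of $\mathbb R^2$ for each $i$.

*Case $D(x,-y)>\pi$.* Applying (2.3) to $-y$ gives
$$\pi-D(x',-y')<\alpha<D(x',y').$$
Also $0<\alpha<\pi$. By Lemma 2.2 there is an injective orthogonal multiplication $\Phi$ on the first $d-1$ modes with $\angle(\Phi x',\Phi y')=\alpha$. Put $A=\Phi\otimes\mathrm{id}$. Then $AMA^T$ is a moment matrix of the order-two tensor
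$$Az=\tfrac12(\Phi x'\otimes x_d+\Phi y'\otimes y_d).$$
The angle is $\alpha$ in both of its modes, so $\|Az\|_{2,1}=1$ by (1). Lemma 2.1 and the injectivity of $A$ give
$$\operatorname{range}M\subset\operatorname{span}(x',y')\otimes\mathbb R^2.$$

Consider the basis of $X$ obtained by choosing the letter $x$ or $y$ in each mode. We have shown that vectors in the range of $M$ involve only words that are constant on $\{1,\dots,d-1\}$. By symmetry, these words are also constant on $\{2,\dots,d\}$. Since $d\ge3$, they are constant, so the range lies in $E$.

*Case $D(x,-y)=\pi$.* Choose factorizations $x=\bigotimes x_i$ and $-y=\bigotimes y_i$ whose angles $\alpha_i>0$ sum to $\pi$. Identify each mode with $\mathbb C$ so that $x_i=1$ and $y_i=e^{\mathrm i\alpha_i}$. The forms
$$\ell_S\Big(\bigotimes u_i\Big)=\prod_{i\in S}\bar u_i\prod_{i\notin S}u_i,\qquad S\subset[d],$$
are a basis of the space of real-linear maps $X\to\mathbb C$. With $\alpha(S)=\sum_{i\in S}\alpha_i$, we have
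$$\ell_S(x)=1,\qquad\ell_S(y)=e^{-2\mathrm i\alpha(S)}.$$

Let $L$ be the 1-positive functional with first moments $z$ and second moments $M$. The Hermitian form $\langle f,g\rangle_L=L(f\bar g)$ is positive semidefinite on complex-valued affine functions. We have $\langle\ell_\emptyset,\ell_\emptyset\rangle_L=1$ by (2.1), and $L(\ell_\emptyset)=1$. So $\ell_\emptyset-1$ is a null vector. For $S\subset S'$, the identity $\ell_{S'}\bar\ell_S=\ell_{S'\setminus S}\bar\ell_\emptyset$ holds on rank-1 tensors. Therefore
$$\langle\ell_{S'},\ell_S\rangle_L=\ell_{S'\setminus S}(z)=\tfrac12\Big(\ell_{S'}(x)\overline{\ell_S(x)}+\ell_{S'}(y)\overline{\ell_S(y)}\Big).\tag{2.4}$$

Let $N$ be the space of linear forms that vanish on $E$ and are null vectors. Suppose $\emptyset\ne S\subsetneq S'\ne[d]$. Both $\ell_S(y)$ and $\ell_{S'}(y)$ differ from 1. Hence some combination $\ell_{S'}-c\,\ell_S-c'\ell_\emptyset$ with $c\ne0$ vanishes on $E$. By (2.4) it belongs to $N$.

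For $d\ge3$, any two nonempty proper subsets of $[d]$ are joined by a sequence of such subsets in which consecutive members are comparable. So every $\ell_S$ lies in $N+\operatorname{span}(\ell_\emptyset,\ell_{\{1\}})$. Thus $N$ has codimension at most two and contains all forms vanishing on $E$. This means that $M$ annihilates $E^\perp$. ∎

*Proof of the equivalence in Theorem 2.* Clearly 3 implies 1.

Assume 1. The midpoint of $[x,y]$ has nuclear norm one, so $D(x,-y)\ge\pi$ by (1). If only one pair of factors were nonparallel, we would have $D(x,-y)<\pi$. Suppose exactly two pairs are nonparallel, say the first two, and arrange that $y_i=x_i$ for $i>2$. Their angles satisfy $D(x,-y)\le\pi-|\alpha_1-\alpha_2|$, so $\alpha_1=\alpha_2$. Up to an isometry and the common factors, the midpoint is then the matrix $(x_1x_1^T+y_1y_1^T)/2$. Its spectral decomposition, with eigenvectors $x_1\pm y_1$, is a convex combination of two extreme points other than $x,y$. This contradicts 1, so 2 holds.

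Assume 2. Let $z'\in[x,y]$ and $z'\pm v\in\mathrm{TH}_1(I_2)$. Averaging with $x+y-z'$ shows that $z\pm v/2\in\mathrm{TH}_1(I_2)$, where $z=(x+y)/2$. The average $M$ of moment matrices of these two points satisfies $M\succeq zz^T+vv^T/4$. Proposition 2.3 gives $v\in E$. The two norms agree on $E$ by (1), applied to $\pm x,\pm y$. Hence $z'\pm v$ have norm one in both, as their midpoint $z'$ does.

Write $z'+v=\lambda x+\mu y$, and let $M'$ be a moment matrix of this point. Its range lies in $E$, because the construction above can be carried out with $M\succeq M'/4$. So $M'=c_1xx^T+c_2yy^T+c_3(xy^T+yx^T)$. Choose a flattening in which $x+y$ has rank two. The corresponding $2\times2$ minor vanishes on rank-1 tensors but not at $x+y$, so (2.1) gives $c_3=0$. Thus
$$\operatorname{diag}(c_1,c_2)\succeq(\lambda,\mu)^T(\lambda,\mu),\qquad c_1+c_2=1.$$
Testing against a sign vector gives $|\lambda|+|\mu|\le1$. The same holds for $z'-v$. Since $[x,y]$ is a face of $\operatorname{conv}(\pm x,\pm y)$, both points lie in $[x,y]$. This proves 3. ∎

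Theorem 1 for $p=2$ follows.

## 3 Geometry of Theta Bodies for p = ∞

The sign tensors form a group $\mathcal V$ under entrywise multiplication. The ideal $I_\infty$ is real radical [4, Section 3.1], so $\mathbb R[X]/I_\infty$ is the algebra of functions on $\mathcal V$.

Let $\Lambda$ be the set of tuples $g=(S_1,\dots,S_d)$ with $S_i\subset[n_i]$ in which all $|S_i|$ have the same parity. It is a group under symmetric difference, which we denote by $+$. The characters of $\mathcal V$ are
$$\chi_g\Big(\bigotimes u_i\Big)=\prod_i\prod_{t\in S_i}u_i(t),\qquad g\in\Lambda.$$
A product of $l$ variables is a character with all $|S_i|\le l$. Conversely, padding with pairs of equal indices writes $\chi_g$ as a product of $\max_i|S_i|$ variables. Hence
$$V_k=\operatorname{span}\{\chi_g:g\in\Lambda_k\},\qquad\Lambda_k=\{g\in\Lambda:|S_i|\le k\text{ for all }i\}.$$

### 3.1 Theta-Exactness

In the next proposition the dimensions need not be ordered, and they may equal one.

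**Proposition 3.1.** *If $k\ge1$ and $n_i\le k+1$ for all $i\ge2$, then $\mathrm{TH}_k(I_\infty)=B_\infty$.*

*Proof.* Let $T$ be linear with $|T|\le1$ on $\mathcal V$. It suffices to write $1-T$ as a sum of squares of elements of $V_k$. Write a sign tensor as $u\otimes v$, where $u\in\{\pm1\}^{n_1}$ and $v$ is a sign tensor of order $d-1$. Then
$$T(u\otimes v)=\sum_ju(j)t_j(v),\qquad\sum_j|t_j(v)|\le1,$$
with linear forms $t_j$.

Fix a unit vector $e\in\mathbb R^{n_1+1}$. Given $v$, choose $w_j\ge|t_j(v)|$ with $\sum_jw_j=1$. The vector $\sum_{w_j>0}t_j(v)w_j^{-1/2}e_j$ has length at most one. Complete it to a unit vector using the last coordinate, and take an orthogonal map sending the result to $e$. The images $f_j(v)$ of the vectors $\sqrt{w_j}\,e_j$ are pairwise orthogonal and satisfy
$$\sum_j|f_j(v)|^2=1,\qquad\langle f_j(v),e\rangle=t_j(v).$$

Make this choice for one member of each pair $\pm v$, and set $f_j(-v)=-f_j(v)$. Then $f(u\otimes v)=\sum_ju(j)f_j(v)$ is well defined on $\mathcal V$. It satisfies $|f|=1$ and $\langle f,e\rangle=T$. Consequently
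$$2(1-T)=|e-f|^2=|x_{1\cdots1}e-x_{1\cdots1}f|^2.$$

The characters occurring in $f$ have $|S_1|=1$ and all $|S_i|$ odd. If $k$ is odd, they lie in $\Lambda_k$, because $|S_i|\le k+1$. The characters occurring in $x_{1\cdots1}f$ have $|S_1|\le2$ and all $|S_i|$ even. If $k$ is even, they lie in $\Lambda_k$ for the same reason. So one of the two expressions is the required sum of squares. ∎

### 3.2 Faces of Small Dimension

Given maps $\varphi_i:[n_i']\to[n_i]$ and $\varepsilon_i:[n_i']\to\{\pm1\}$, define a linear map between tensor spaces by
$$(Az)_a=\varepsilon_1(a_1)\cdots\varepsilon_d(a_d)\,z_{\varphi_1(a_1)\cdots\varphi_d(a_d)}.\tag{3.1}$$
It sends sign tensors to sign tensors, hence $B_\infty$ into $B_\infty$. It also sends $\mathrm{TH}_k$ into $\mathrm{TH}_k$, since $f\mapsto L(f\circ A)$ is $k$-positive whenever $L$ is.

*Proof of Theorem 1 for $p=\infty$.* Let $E$ be spanned by sign tensors $x^s=\bigotimes_iu_i^s$, $0\le s\le j$, and let $k\ge\max\{1,2^j-1\}$. The *pattern* of an index $t\in[n_i]$ is $(u_i^0(t),\dots,u_i^j(t))$. Call two indices equivalent if their patterns agree up to sign. Each mode has at most $2^j$ classes. Let $Y\supset E$ be the space of tensors whose slices at equivalent indices agree up to that same sign.

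Choose sets $R_i\subset[n_i]$ meeting every class, with $|R_i|\le2^j$ for all but at most one $i$. Let $\varphi_i:[n_i]\to R_i$ fix $R_i$ and preserve classes. Let $\varepsilon_i(t)$ be the sign relating the patterns of $t$ and $\varphi_i(t)$. The resulting map $A:X\to X$ fixes $Y$ pointwise and leaves the entries indexed by $\prod_iR_i$ unchanged. It is a composition of two maps of the form (3.1) through tensors of size $|R_1|\times\cdots\times|R_d|$. Proposition 3.1 therefore gives
$$A(\mathrm{TH}_k(I_\infty))\subset B_\infty.$$
In particular, the two norms agree on $E$.

Now let $F$ be a face of dimension $j$, and take the $x^s$ to be affinely independent vertices of $F$. Suppose $z\in F$ and $z\pm v\in\mathrm{TH}_k(I_\infty)$. For every $A$ as above, $z\pm Av$ lie in $B_\infty$ and hence in $F$. So $Av\in E\subset Y$.

Each linear equation defining $Y$ involves two indices $a,a'$ that differ in one mode only. We can choose the $R_i$ so that $a,a'\in\prod_iR_i$, using one extra element in that mode. Then $v$ and $Av$ agree at $a$ and $a'$, so $v$ satisfies the equation. Hence $v\in Y$ and $v=Av$, which gives $z\pm v\in F$. The statement about edges is the case $j=1$. ∎

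## 4 Lower Bound for the Level of Exactness

### 4.1 Arbitrary Tensor Size

We use the following theorem of Laurent [10]; see also Grigoriev [13]. For odd $s\ge3$ there is a linear functional $L_0$ on the functions of degree at most $s-1$ on $\{\pm1\}^s$ such that $L_0(1)=1$, $L_0((\sum_tu(t))^2)=0$, and $L_0(f^2)\ge0$ whenever $\deg f\le(s-1)/2$.

**Proposition 4.1.** *For every tensor size, $\theta\ge n_2/4$.*

*Proof.* We may assume $n_2\ge3$. Let $s$ be the largest odd number not exceeding $n_2$, and put
$$f(x)=\sum_{t,t'\le s}x_{tt'1\cdots1}-1+s^2\sum_{t\le s}(1-x_{tt1\cdots1}).$$
For a sign tensor we can write $x_{tt'1\cdots1}=u(t)v(t')$ with $u,v\in\{\pm1\}^s$. If $u=v$, then $f=(\sum_tu(t))^2-1\ge0$. Otherwise $f\ge s^2-1$. So $f\ge0$ on $B_\infty$.

Substitute $x=u\otimes u\otimes\mathbf1\otimes\cdots\otimes\mathbf1$, with $u$ padded by ones, and apply $L_0$. If $4k\le s-1$, this defines a $k$-positive functional with value $-1$ on $f$. Thus $4\theta>s-1$, and by parity $4\theta\ge s+1\ge n_2$. ∎

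### 4.2 A Random Set of Entries

From now on all dimensions equal $n$. In this subsection and the next, assume the hypotheses of Theorem 4(1), and put
$$\tau=\tau_k,\qquad h=n^2,\qquad q=\lceil4n/\tau\rceil\le5n/\tau,\qquad m=\Big\lfloor\exp\frac{\tau d}{40n^3}\Big\rfloor\ge2.$$
By Pascal's rule, the sets of size greater than $k$ make up a fraction $\tau_k$ of one parity class of subsets of $[n]$, and a fraction $\tau_{k-1}\ge\tau_k$ of the other.

We follow the approach of Grigoriev [14] and Schoenebeck [15] for random parity constraints, which assigns moments to short products of constraints. Their argument needs certain longer products to have degree greater than $2k$. This is impossible here once $2k\ge n$, since then every function lies in $V_{2k}$. We show instead that long chains of products leave every translate of $\Lambda_k$, and we damp the moments to control the truncation.

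For indices $a^1,\dots,a^m\in[n]^d$ and $J\subset[m]$, define $\sigma(J)\in\Lambda$ by $\chi_{\sigma(J)}=\prod_{j\in J}x_{a^j}$. The map $\sigma$ is additive. Call a sequence $J_1,\dots,J_q\subset[m]$ *fresh* if
$$h\le|J_s\setminus(J_1\cup\dots\cup J_{s-1})|\le5h\qquad\text{for all }s.$$

**Lemma 4.2.** *The indices can be chosen so that:*

- *(A) $\sigma(J)\ne0$ whenever $0<|J|\le6qh$;*
- *(B) for every $g\in\Lambda$ and every fresh sequence, $g+\sigma(J_s)\notin\Lambda_k$ for some $s$.*

*Proof.* Choose the $a^j$ independently and uniformly. For $J\ne\emptyset$, conditioning on all but one of its indices shows that $\sigma(J)=0$ has probability at most $n^{-d}\le e^{-d}$. There are at most $m^{6qh}\le e^{3d/4}$ sets in (A). So (A) fails with probability at most $e^{-d/4}$.

For (B), consider the sum of $l\ge h$ independent uniform singletons in $[n]$. By Fourier inversion, it equals a given set $S$ with $|S|\equiv l\pmod2$ with probability
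$$2^{-n}\sum_{U\subset[n]}(-1)^{|U\cap S|}\Big(1-\frac{2|U|}n\Big)^l\ge2^{-n}\big(2-2^ne^{-2l/n}\big)\ge2^{-n}.$$
After adding any fixed set, it therefore has size greater than $k$ with probability at least $\tau/2$.

Fix $g$ and a fresh sequence. Condition on the $a^j$ with $j\in J_1\cup\dots\cup J_{s-1}$. The set $J_s$ has at least $h$ further elements, and the $d$ modes are independent. So $g+\sigma(J_s)\in\Lambda_k$ has conditional probability at most $e^{-\tau d/2}$. The probability that this happens for all $s$ is at most $e^{-q\tau d/2}$.

Each $J_s$ is determined by its new elements and by its intersection with the previous union. Given the earlier sets, the number of choices for $J_s$ is thus at most
$$m^{5h}2^{5qh}\le e^{\tau d/24}\,e^{\tau d/8}=e^{\tau d/6},$$
where we used $n\ge3$ and $d\ge140n^3/\tau^2$. Also $|\Lambda|\le2^{nd}\le e^{q\tau d/4}$. Hence (B) fails with probability at most $e^{-q\tau d/12}\le e^{-d}$. The two failure probabilities sum to less than one. ∎

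### 4.3 The Moment Matrix

Fix indices as in Lemma 4.2, and put $\rho=1/(4qm^{1/4})$. For $b\in\{\pm1\}^m$ write $b_J=\prod_{j\in J}b_j$. Define
$$L(1)=1,\qquad L(\chi_{\sigma(J)})=\tfrac12\rho^{|J|}b_J\quad\text{for }0<|J|\le4h,$$
and let $L$ vanish on all other characters. This is well defined by (A).

**Lemma 4.3.** *For every $b$, the functional $L$ is $k$-positive.*

*Proof.* Join $g,g'\in\Lambda_k$ if $g+g'=\sigma(J)$ for some $J$ with $|J|\le4h$. The matrix $(L(\chi_{g+g'}))_{g,g'\in\Lambda_k}$ is block diagonal, with one block for each component of this graph.

Fix $g\in\Lambda_k$. Let $\mathcal J$ consist of the subsets of $[m]$ that can be reached from $\emptyset$ by changing at most $4h$ elements at a time, with $g+\sigma(J)\in\Lambda_k$ at every step. The map $J\mapsto g+\sigma(J)$ sends $\mathcal J$ onto the component of $g$.

We claim that there is a set $K\subset[m]$ with
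$$|K|\le5h(q-1),\qquad|J\setminus K|<h\quad\text{for all }J\in\mathcal J.\tag{4.1}$$
Suppose $J_1,\dots,J_s\in\mathcal J$ have been chosen, starting with $s=0$, and let $K$ be their union. If some $J\in\mathcal J$ has at least $h$ elements outside $K$, let $J_{s+1}$ be the first set with this property on a path from $\emptyset$ to $J$. Then $h\le|J_{s+1}\setminus K|\le5h$. By (B), the process stops before $q$ sets are chosen. This proves (4.1).

For $J,J'\in\mathcal J$ and $|J''|\le4h$, (4.1) gives $|J+J'+J''|\le6qh$. By (A), $\sigma(J+J')=\sigma(J'')$ then holds only if $J+J'=J''$. Taking $J''=\emptyset$ shows that $\mathcal J$ indexes the component bijectively. After conjugation by $\operatorname{diag}(b_J)$, its block equals
$$\tfrac12(I+G-R),\qquad G_{J,J'}=\rho^{|J+J'|},\qquad R_{J,J'}=\rho^{|J+J'|}\,\mathbf 1\{|J+J'|>4h\}.$$

The matrix $G$ is a principal submatrix of $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{\otimes m}$, so $G\succeq0$. By (4.1), the set $J'\setminus K$ takes at most $m^h$ values as $J'$ ranges over $\mathcal J$. Since $q\rho\le1$, each row sum of $R$ is at most
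$$(q\rho)^{4h}\sum_{J'\in\mathcal J}q^{-|J+J'|}\le(256m)^{-h}\,m^h\Big(1+\frac1q\Big)^{|K|}\le\Big(\frac{e^5}{256}\Big)^h<1.$$
As $R$ is symmetric with nonnegative entries, $I-R\succeq0$. So every block is positive semidefinite. ∎

### 4.4 Estimation of the Gap

*Proof of Theorem 4.* (1) Put $T=\sum_jb_jx_{a^j}$. For uniformly random $b$ and a fixed sign tensor $x$, Hoeffding's inequality bounds the probability of $T(x)>\sqrt{2mnd}$ by $e^{-nd}$. Since $|\mathcal V|\le2^{nd}$, some $b$ gives $T\le\sqrt{2mnd}$ on $B_\infty$. For this $b$, Lemma 4.3 provides $z\in\mathrm{TH}_k(I_\infty)$ with $T(z)=\rho m/2$. Hence
$$\gamma_k\ge\frac{m^{1/4}}{8q\sqrt{2nd}}.$$
The stated bound follows from $q\le5n/\tau$ and $m\ge\frac12\exp(\tau d/(40n^3))$.

(2) We use the polynomial kernel method, as applied to the cube in [16]. Let $\eta=1-|\Lambda_k|/|\Lambda|$. A union bound over the modes gives $\eta\le d\tau_{k-1}$. By orthogonality of characters,
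$$\kappa=\frac1{|\Lambda_k|\,|\mathcal V|}\Big(\sum_{g\in\Lambda_k}\chi_g\Big)^2$$
is a probability distribution on $\mathcal V$, with mass $1-\eta$ at the identity. So $\lambda=\sum_x\kappa(x)x_a$ is at least $1-2\eta$. By symmetry it does not depend on $a$.

Let $L$ be any $k$-positive functional, with first moments $z$. Put $\nu(y)=L(x\mapsto\kappa(xy))$, which is nonnegative. The identities $\sum_y\kappa(xy)=1$ and $\sum_y\kappa(xy)y_a=\lambda x_a$ show that $\nu$ is a probability distribution on $\mathcal V$ with mean $\lambda z$. Thus $\lambda z\in B_\infty$. ∎

*Proof of Theorem 3.* The two inequalities are Propositions 4.1 and 3.1. They also give $\theta=1$ when $n=2$.

For $n\ge3$ take $k=n-2$, so that $w=1/\tau_k=2^{n-1}\ge\max\{n,4\}$. The assumption on $d$ says that $d=sn^3w^2$ with $s\ge1000$. Theorem 4(1) gives
$$\gamma_{n-2}\ge\frac{e^{sw/160}}{70\,w^5\sqrt s}.$$
The right side exceeds one at $(s,w)=(1000,4)$ and increases in both variables from there on. Hence $\theta>n-2$. ∎

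Theorem 4 also locates the level at which the relaxation becomes accurate for smaller orders. It lies $\Theta(\sqrt{n\log d})$ above $n/2$.

**Corollary 4.4.** *Let $n$ be sufficiently large and $n^8\le d\le2^n$. Then*
$$\gamma_k\ge\exp(d^{1/3})\quad\text{for }k\le\frac n2+\frac15\sqrt{n\ln d},\qquad\gamma_k\le\frac d{d-2}\quad\text{for }k\ge\frac n2+\sqrt{n\ln d}.$$

*Proof.* In the second range, Hoeffding's inequality gives $\tau_{k-1}\le d^{-2}$, and Theorem 4(2) applies.

Since $\gamma_k$ is nonincreasing, it suffices to treat the largest $k$ in the first range. This $k$ is at most $n-2$. Put $t=k+1-(n-1)/2$. The entropy bound $\binom Nj\ge2^{NH(j/N)}/(N+1)$ and the inequality $H(\frac12+u)\ge1-4u^2$ give, for large $n$,
$$\tau_k\ge n^{-1}2^{-4t^2/(n-1)}\ge d^{-1/4}.$$
As $n^3\le d^{3/8}$, Theorem 4(1) applies and yields $\gamma_k\ge\exp(d^{3/8}/160)/(70d)\ge\exp(d^{1/3})$. ∎
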